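# On existence and computability of the Cesàro cost in economic MPC with non-minimal optimal periodic orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In economic model predictive control with optimal periodic operation, the Cesàro cost serves both as performance measure and as terminal cost. We ask whether it is well defined, and attainable by an algorithm, when the optimal orbit is not minimal. Under strict dissipativity and terminal conditions, the lower and upper limits of the Cesàro value iteration and the optimal infinite-horizon cost lie in an interval whose length $\Delta$ depends only on the orbit and its stage costs. Our main result is a converse for every orbit with rational stage costs and $\Delta>0$. These three values and the best cost of a computable input can be placed, in their natural order, at arbitrary rational positions inside the interval. This is done at one initial state of an exponentially stabilizable switched linear-quadratic system with rational data. In this class the iteration can thus diverge or converge to the wrong value, and all algorithmic controllers can miss the optimum by almost $\Delta$. Convergence of the iteration is undecidable.

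## I. Introduction

For systems that are optimally operated at a steady state, economic model predictive control (EMPC) with terminal conditions is stabilizing [3] and has nearly optimal non-averaged performance [4]. Along a periodic orbit the accumulated cost oscillates, and Mair, Schwenkel, Müller and Allgöwer [2] therefore proposed to measure it by Cesàro summation. They proved that the resulting Cesàro value iteration (CVI) converges if the optimal orbit is minimal, locally controllable and reachable in finite time. In [1], the same authors obtained stability of EMPC with neither minimality nor exact controllability. They also showed that the limit of the CVI, if it exists, has the property that their terminal cost needs on a non-minimal orbit. Their performance bound is stated for minimal orbits and uses a different benchmark, the best Cesàro cost of an infinite input sequence. This raises three questions. Does the limit exist under the assumptions that give stability? Does it equal the benchmark? Can any controller approach the benchmark?

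For finitely many states, the Cesàro criterion belongs to the classical theory of bias optimality [6]. A related selection result for vanishing discount holds under full controllability [7]. Without controllability, the limits of optimal *averaged* costs can depend on the averaging method and can differ from the infinite-horizon value [8]–[10]. This cannot occur in our setting, where the optimal averaged costs converge uniformly and the Cesàro cost is the term of next order. For vanishing discount, that term can be unbounded [11, Example 3.12], and it can oscillate for non-convex Hamiltonians [12]. These examples are not set in the dissipativity framework of EMPC.

We answer all three questions negatively and determine how far the answers can fail. We first show that either minimality or local controllability can be removed from the convergence result of [2], but not both. We then show that, near any orbit with rational costs and $\Delta>0$, the Cesàro problem of a stabilizable switched linear-quadratic system can reproduce the *average* cost problem of an arbitrary queue machine. This gives the realization result, Theorem 13. Encoding words by matrices goes back to Paterson [13] and underlies the undecidability of switched stabilizability [14]. Our systems, in contrast, come with a stabilizing controller and a quadratic certificate. We also use an example of Lehrer and Sorin [8] and Kleene's computable tree without computable paths (see [15]).

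*Outline:* Section II introduces the setting. Section III encloses the optimal costs in an interval, and Section IV proves the realization result. Section V draws consequences for EMPC, and Section VI concludes.

*Notation:* Norms are Euclidean, and $\|\cdot\|_{\mathcal A}$ is the distance to a set $\mathcal A$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero. We write $\delta\in\mathcal L$ if $\delta$ is non-increasing and tends to zero. The length of a word $w$ is $|w|$, and $\emptyset$ is the empty word.

## II. Cesàro costs for periodic operation

Consider the system $x_{k+1}=f(x_k,u_k)$ with constraints $x_k\in\mathbb X$, $u_k\in\mathbb U$ and stage cost $\ell$. For $K\in\mathbb N\cup\{\infty\}$, let $\mathbb U^K(x)$ be the set of input sequences of length $K$ that keep the state in $\mathbb X$ when starting at $x$.

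### A. Assumptions

**Assumption 1 (Continuity and compactness).** The sets $\mathbb X$ and $\mathbb U$ are compact subsets of Euclidean spaces, and $f$ and $\ell$ are continuous.

**Definition 2 (Orbit graph).** A periodic orbit $\Pi$ is a periodic feasible state-input trajectory. Its graph has the states of $\Pi$ as vertex set $\mathcal V$ and the state-input pairs of $\Pi$ as edge set $\mathcal E$. The edge $e=(v,u)$ leads from $v$ to $f(e)$. A *cycle* is a closed walk without repeated vertices. The orbit is *minimal* if it visits no state twice in one period.

The graph is strongly connected, and for a minimal orbit it is a single cycle. We shift $\ell$ so that its mean along $\Pi$ is zero.

**Assumption 3 (Strict dissipativity).** There are a continuous $\lambda:\mathbb X\to\mathbb R$ and $\alpha\in\mathcal K_\infty$ such that, for all $x\in\mathbb X$ and $u\in\mathbb U^1(x)$,
$$\tilde\ell(x,u):=\ell(x,u)+\lambda(x)-\lambda(f(x,u))\ge\alpha(\|(x,u)\|_{\mathcal E}).$$

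Summing over one period shows that $\tilde\ell=0$ on $\mathcal E$. Hence the stage costs on $\mathcal E$ determine $\lambda$ on $\mathcal V$ up to a constant. Let $\lambda_-$ and $\lambda_+$ be the smallest and the largest mean of $\lambda$ over a cycle, and set
$$\Delta:=\lambda_+-\lambda_-.$$
Minimal orbits have $\Delta=0$, and so does the symmetric non-minimal orbit in [1, Example 1].

All our counterexamples satisfy terminal conditions in the following strong form.

**Assumption 4 (Global terminal conditions).** There is a continuous $\tilde V_{\rm f}:\mathbb X\to[0,\infty)$ that vanishes on $\mathcal V$, and for each $x\in\mathbb X$ an input $u_{\rm f}(x)\in\mathbb U^1(x)$, such that
$$\tilde V_{\rm f}(f(x,u_{\rm f}(x)))+\tilde\ell(x,u_{\rm f}(x))\le\tilde V_{\rm f}(x).$$

With terminal region $\mathbb X$ and terminal cost $\tilde V_{\rm f}-\lambda$, this gives Assumptions 4 and 5 of [1]. Every state is feasible for every horizon $N$, which gives Assumption 19 there. The EMPC value function satisfies $0\le V_N+\lambda\le\tilde V_{\rm f}$, which gives Assumption 8. Thus all hypotheses of the stability and performance theorems in [1] hold, except possibly minimality.

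### B. Four optimal costs

The Cesàro cost is
$$J_K^{\rm ces}(x,u):=\sum_{k=0}^{K-1}\Big(1-\frac kK\Big)\ell(x_k,u_k),\qquad J_\infty^{\rm ces}:=\limsup_{K\to\infty}J_K^{\rm ces}.$$
The CVI computes $V_K^{\rm ces}(x):=\min_{u\in\mathbb U^K(x)}J_K^{\rm ces}(x,u)$ [2, Theorem 8]. We compare
$$\underline V:=\liminf_{K\to\infty}V_K^{\rm ces},\qquad \overline V:=\limsup_{K\to\infty}V_K^{\rm ces},\qquad V_\infty^{\rm uc}(x):=\inf_{u\in\mathbb U^\infty(x)}J_\infty^{\rm ces}(x,u).$$
If $\mathbb U$ is finite, $V_\infty^{\rm alg}(x)$ denotes the last infimum restricted to inputs for which $k\mapsto u_k$ is computable. By definition, $\underline V\le\overline V\le V_\infty^{\rm uc}\le V_\infty^{\rm alg}$.

Let $\tilde J_K^{\rm ces}$ be defined with $\tilde\ell$ in place of $\ell$. Summation by parts gives, as in [5],
$$J_K^{\rm ces}(x,u)=\tilde J_K^{\rm ces}(x,u)-\lambda(x)+\frac1K\sum_{k=1}^K\lambda(x_k).\tag{1}$$
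Finally, set
$$\tilde V_\infty(x):=\inf_{u\in\mathbb U^\infty(x)}\sum_{k=0}^\infty\tilde\ell(x_k,u_k),\qquad V^{\rm low}(x):=\tilde V_\infty(x)-\lambda(x)+\lambda_-.$$
Assumption 4 implies $\tilde V_\infty\le\tilde V_{\rm f}$. Under the weaker terminal conditions of [1], $\tilde V_\infty$ is finite wherever the EMPC problem is feasible.

## III. Convergence guarantees

### A. Enclosure of the optimal costs

We first bound the last term in (1) by the weak turnpike argument of [5].

**Lemma 5 (Average storage).** Let Assumptions 1 and 3 hold. For each $C>0$ there is $\delta\in\mathcal L$ such that $u\in\mathbb U^K(x)$ and $\tilde J_K^{\rm ces}(x,u)\le C$ imply
$$\lambda_--\delta(K)\le\frac1K\sum_{k=1}^K\lambda(x_k)\le\lambda_++\delta(K).$$

*Proof.* Fix $\eta>0$. Call $k<K$ good if $(x_k,u_k)$ is within distance $r$ of an edge $e_k$. By continuity, for small $r>0$ the edges of consecutive good indices form a walk, and $|\lambda(x_{k+1})-\lambda(f(e_k))|\le\eta$ for good $k$.

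If $\nu$ indices are not good, their weights $1-k/K$ sum to at least $\nu^2/(2K)$. Hence $\nu\le\sqrt{2CK/\alpha(r)}$. The good indices form at most $\nu+1$ walks. Each walk decomposes into cycles and a path with fewer edges than there are vertices. The average therefore lies in $[\lambda_--\eta,\lambda_++\eta]$ up to an error $O((\nu+1)/K)$, uniformly in $x$ and $u$. Since $\eta$ was arbitrary, the claim follows. ∎

The next condition is implied by the local controllability in [2, Assumption 14].

**Assumption 6 (Exact reachability).** For each $\eta>0$, every state sufficiently close to $\mathcal V$ can be feasibly steered into $\mathcal V$ in finitely many steps with total rotated cost at most $\eta$.

**Theorem 7 (Enclosure).** Let Assumptions 1 and 3 hold and let $\tilde V_\infty(x)<\infty$. Then
$$V^{\rm low}(x)\le\underline V(x)\le\overline V(x)\le V_\infty^{\rm uc}(x)\le V^{\rm low}(x)+\Delta.\tag{2}$$
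If $\Delta=0$ or Assumption 6 holds, then $V_K^{\rm ces}(x)\to V_\infty^{\rm uc}(x)=V^{\rm low}(x)$.

*Proof.* Let $\eta>0$ and choose $u\in\mathbb U^\infty(x)$ with total rotated cost at most $\tilde V_\infty(x)+\eta$. By (1) and Lemma 5, $J_\infty^{\rm ces}(x,u)\le V^{\rm low}(x)+\Delta+\eta$. This proves the last inequality in (2).

Under this input, the distance of the state to $\mathcal V$ tends to zero. If Assumption 6 holds, we can steer into $\mathcal V$ at a late time, walk to a cycle with mean $\lambda_-$ and stay on it. By (1), this costs at most $V^{\rm low}(x)+2\eta$.

It remains to prove the first inequality. Let $u^K$ attain $V_K^{\rm ces}(x)$. By (1) and the upper bound, $\tilde J_K^{\rm ces}(x,u^K)$ is bounded, so Lemma 5 applies. Take a subsequence along which $V_K^{\rm ces}(x)\to\underline V(x)$ and $u^K$ converges pointwise. The limit input is feasible by Assumption 1. By Fatou's lemma, $\liminf\tilde J_K^{\rm ces}(x,u^K)\ge\tilde V_\infty(x)$ along this subsequence. Now (1) gives $\underline V(x)\ge V^{\rm low}(x)$. ∎

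### B. An example of divergence

If both sufficient conditions fail, the CVI can diverge at almost every state, even with polynomial data and convex constraint sets.

**Example 1.** Let $x=(v,y)\in[0,1]\times\mathbb C$ with $|y|\le\frac12$ and $v+\operatorname{Re}y\le1$, and let $u\in[0,1]$. Consider
$$v^+=u,\qquad y^+=y\,(1-|y|^2+\mathrm i|y|^2),\qquad \ell=2v-v^2-u^2+uv+|y|^4.$$
For $\lambda=-v$ we obtain $\tilde\ell=v(1-v)+u(1-u)+uv+|y|^4$. This vanishes exactly for $y=0$ and $(v,u)\in\{(0,0),(0,1),(1,0)\}$. Hence Assumption 3 holds for a non-minimal orbit of period three, with $\lambda_+=0$ and $\lambda_-=-\frac12$. Since $|y^+|^2\le|y|^2-|y|^4$, Assumption 4 holds with $u_{\rm f}=0$ and $\tilde V_{\rm f}=v(1-v)+|y|^2$. The zero input minimizes $\tilde\ell$ at every time.

Let $y\ne0$. Then $|y_{k+1}|^{-2}-|y_k|^{-2}\to2$. Thus both $|y_k|^2$ and the increments of $\arg y_k$ are asymptotic to $1/(2k)$. On the window $K/50\le k\le K$, the argument grows by $\frac12\ln50+o(1)<2\pi/3$. Each of the following cases therefore occurs for infinitely many $K$.

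1. $\operatorname{Re}y_k\le0$ on the window. Then $v_k$ can alternate between $0$ and $1$ on the window at no additional rotated cost. By (1), $V_K^{\rm ces}(x)\le V^{\rm low}(x)+0.01+o(1)$.
2. $\operatorname{Re}y_k\ge|y_k|/2$ on the window. Then $1-v_k\ge c/\sqrt K$ there, for a constant $c>0$. Optimal inputs have bounded $\tilde J_K^{\rm ces}$, so the sum of $(1-k/K)v_k$ over the window is $O(\sqrt K)$. Treating the last $K^{3/4}$ indices separately, the sum of $v_k$ over the window is $O(K^{3/4})$. By (1), $V_K^{\rm ces}(x)\ge V^{\rm low}(x)+0.48-o(1)$.

Hence the CVI diverges at every state with $y\neq0$.

## IV. Realization of arbitrary optimal costs

Example 1 uses slow convergence and a constraint that is active on the orbit. We now work in a class with exponential stabilizability and ellipsoidal constraints, and show that even there (2) cannot be improved. Throughout Sections IV and V, we fix the graph of an orbit as in Assumption 3, with rational edge costs $c(e)$ and $\Delta>0$. We normalize $\lambda$ to be rational on $\mathcal V$.

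### A. Switched linear-quadratic systems

**Definition 8 (Switched extension).** A switched extension of the orbit has states $x=(v,z)\in\mathcal V\times\mathbb R^d$. Its inputs are the finitely many input values of the orbit. An input $u$ is admissible only if $e=(v,u)\in\mathcal E$, and then
$$v^+=\text{end vertex of }e,\qquad z^+=A_ez,\qquad \ell(x,u)=c(e)+\|z\|^2,$$
with rational matrices $A_e$. For every $v$, an edge $e_v$ leaving $v$ and a rational matrix $P_v\succ0$ are given such that
$$P_v=I+A_{e_v}^\top P_{v^+}A_{e_v}.\tag{3}$$
The state constraint is $z^\top P_vz\le1$. A state is called rational if $z$ is rational.

Formally, inadmissible inputs have zero cost and lead to a fixed point outside $\mathbb X$. Note that $\|z\|\le1$ on $\mathbb X$.

**Lemma 9 (Properties of switched extensions).** Every switched extension satisfies Assumptions 1, 3 and 4 for the given orbit, placed at $z=0$. Moreover, $V_\infty^{\rm alg}\le V^{\rm low}+\Delta$.

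*Proof.* Assumption 1 is clear. With $\lambda(v,z):=\lambda(v)$ we have $\tilde\ell=\|z\|^2\ge\|(x,u)\|_{\mathcal E}^2$ for feasible inputs. By (3), Assumption 4 holds with equality if $\tilde V_{\rm f}=z^\top P_vz$ and $u_{\rm f}$ selects $e_v$.

For the last claim, take an input with total rotated cost at most $\tilde V_\infty(x)+\eta$, and switch to $u_{\rm f}$ once $\tilde V_{\rm f}\le\eta$. The resulting input is eventually periodic and hence computable. By (1) and Lemma 5, it costs at most $V^{\rm low}(x)+\Delta+2\eta$. ∎

### B. Preliminary results

**Definition 10 (Priced queue machine).** A priced queue machine has a finite set of control states, an alphabet $\{0,\dots,s\}$ with $s\ge1$, and finitely many instructions $i=(q,\sigma,h,q')$. Here $q,q'$ are control states, $\sigma$ is a letter and $h$ is a non-empty word. The instruction is *applicable* if the control state is $q$ and the queue begins with $\sigma$. It deletes this letter, appends $h$ and changes the control state to $q'$. The machine starts in a state $q_0$ with the one-letter queue $0$.

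Each instruction has a rational price in $(0,1)$. For all $q$ and $\sigma$ there is an *idle instruction* $(q,\sigma,\sigma,q_{\rm idle})$. All idle instructions have the largest price $\theta$, and $q_{\rm idle}$ has no other instructions. A *run* $\varrho$ is an infinite sequence of successively applicable instructions, and $S_n(\varrho)$ is the sum of its first $n$ prices.

A linear system cannot test whether an instruction is applicable. Instead, the following encoding stays bounded along runs and grows irreversibly after a single wrong deletion. Let $R\ge2s$ be an integer and $b:=2R$. For a word $w=w_0w_1\cdots$ and an instruction $i=(q,\sigma,h,q')$, define
$$[w]:=\sum_jw_jb^{-j},\qquad \xi(w):=\begin{pmatrix}[w]\\ b^{-|w|}\\1\end{pmatrix},\qquad T_i:=\begin{pmatrix}b&b[h]&-b\sigma\\0&b^{1-|h|}&0\\0&0&1\end{pmatrix}.$$
Then $0\le[w]\le2s$ and $\|\xi(w)\|\le2s+2$.

**Lemma 11 (Queue encoding).** Let $w$ be non-empty and $i=(q,\sigma,h,q')$. If $w=\sigma w'$, then $T_i\xi(w)=\xi(w'h)$. If $w$ does not begin with $\sigma$, then for all $t\ge1$ and all instructions $i_2,\dots,i_t$, the first entry of $T_{i_t}\cdots T_{i_2}T_i\xi(w)$ has modulus at least $R^t$.

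*Proof.* The first entry of $T_i\xi(w)$ is $b([wh]-\sigma)$ and the second is $b^{1-|h|-|w|}$. This gives the first claim.

In the second case, $|[wh]-\sigma|\ge1-2s/b\ge\frac12$. Hence $T_i\xi(w)=(y,r,1)^\top$ with $|y|\ge R$ and $0<r\le1/b$. For any such vector and any instruction with data $\sigma',h'$, we have $|r[h']-\sigma'|\le s\le|y|/2$. The next first entry therefore has modulus at least $R|y|$, and the second entry stays in $(0,1/b]$. Induction concludes the proof. ∎

**Proposition 12 (Simulation).** From any priced queue machine, one can effectively construct a switched extension, an integer $m$ and a rational state $x_0$ with $\tilde V_\infty(x_0)=\tilde V_{\rm f}(x_0)$ such that the following holds, where $n:=\lfloor K/m\rfloor$.

(a) There is $\delta\in\mathcal L$ such that for each $u\in\mathbb U^\infty(x_0)$ there is a run $\varrho$, computable if $u$ is, with
$$J_K^{\rm ces}(x_0,u)\ge V^{\rm low}(x_0)+\Delta\frac{S_n(\varrho)}n-\delta(K)\quad\text{for all }K\ge m.$$

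(b) For each $\eta>0$ there is $\delta_\eta\in\mathcal L$ such that for each run $\varrho$ there is $u\in\mathbb U^\infty(x_0)$, computable if $\varrho$ is, with
$$J_K^{\rm ces}(x_0,u)\le V^{\rm low}(x_0)+\Delta\frac{S_n(\varrho)}n+\eta+\delta_\eta(K)\quad\text{for all }K\ge m.$$

*Proof.* Define the *price* of a walk as the mean of $(\lambda-\lambda_-)/\Delta$ over the end vertices of its edges. Choose an integer $D\ge0$ such that this function is at least $-D$ on $\mathcal V$. Fix cycles $C_-$ and $C_+$ of price $0$ and $1$, and a vertex $v_0$ of $C_+$.

*Codes.* Walk from $v_0$ to $C_-$, traverse $C_-$ many times and return. This gives a closed walk $\Gamma_-$ whose rational price $\theta_-$ is below all instruction prices. By repeating it, we make its length a multiple of the length of $C_+$. Let $\Gamma_+$ be the closed walk of the same length that starts at $v_0$ and follows $C_+$.

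For the instruction prices $\theta_i$, write $(\theta_i-\theta_-)/(1-\theta_-)=j_i/M$. Choose the common denominator $M$ at least as large as the number of instructions. Since $1\le j_i\le M-1$, there are at least $M$ different concatenations of $j_i$ copies of $\Gamma_+$ and $M-j_i$ copies of $\Gamma_-$. We can thus assign to the instructions pairwise different closed walks $\kappa_i$ at $v_0$, with a common length $m$ and with price exactly $\theta_i$. Each $\kappa_i$ contains an edge outside $C_+$.

*Matrices.* Choose $R\ge2s$ such that
$$(1-\theta)\log_2R\ge D+1.\tag{4}$$
Let $\mathbb R^d$ be a direct sum of copies of $\mathbb R^3$, indexed by the pairs $(\omega,q)$. Here $\omega$ is a word over $\mathcal E$ of length less than $m$, and $q$ is a control state. If $|\omega e|<m$, then $A_e$ maps the copy $(\omega,q)$ identically to the copy $(\omega e,q)$. If $|\omega e|=m$, it maps this copy

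1. by $\frac12I$ to $(\emptyset,q)$, if all edges of $\omega e$ belong to $C_+$;
2. by $T_i$ to $(\emptyset,q')$, if $\omega e=\kappa_i$ for an instruction $i=(q,\sigma,h,q')$ with this $q$;
3. by $RI$ to $(\emptyset,q)$ otherwise.

For $v$ on $C_+$, let $e_v$ be the edge of $C_+$ leaving $v$. For other $v$, let $e_v$ be the first edge of a shortest path to $C_+$. If these edges are followed from any vertex and any copy, only case 1 occurs after boundedly many steps. Hence the transition matrices $\Phi_k(v)$ decay exponentially, and $P_v:=\sum_{k\ge0}\Phi_k(v)^\top\Phi_k(v)$ is the unique solution of (3). It is rational, because (3) is a linear system with rational coefficients.

Let $x_0=(v_0,z_0)$, where $z_0$ equals $\tau\xi(0)$ in the copy $(\emptyset,q_0)$ and zero elsewhere. Here $\tau\in(0,1)$ is any rational number with $x_0\in\mathbb X$.

*Proof of (a).* Cut the walk generated by $u$ into blocks of length $m$. The vector $z_k$ always lies in a single copy, and its norm is constant for $nm\le k<(n+1)m$. We distinguish three kinds of blocks. A block is *waiting* if it ends in case 1. It is *legal* if it ends in case 2 and the instructions of all case 2 blocks up to and including it are successively applicable. All other blocks are *faulty*.

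In case 2 the control state always matches, so the first faulty block of that case deletes a wrong letter. Suppose the first $n$ blocks contain $H$ waiting and $F$ faulty ones. All $T_i$ preserve the last entry, so Lemma 11 gives
$$1\ge\|z_{nm}\|\ge\tau\,2^{-H}R^F.\tag{5}$$

The controller $u_{\rm f}$ produces only waiting blocks and yields $\|z_{nm}\|=2^{-n}\|z_0\|<\tau2^{1-n}$. By (5), every input with $H<n$ yields at least $\tau2^{1-n}$. Thus $u_{\rm f}$ minimizes $\|z_k\|$ for every $k$. It follows that $\tilde V_\infty(x_0)=\tilde V_{\rm f}(x_0)$ and
$$\tilde J_K^{\rm ces}(x_0,u)\ge\tilde V_\infty(x_0)-o(1)\quad\text{uniformly in }u.\tag{6}$$

Let $\varrho$ be the sequence of legal instructions, continued by idle instructions if it is finite. In both cases $\varrho$ is computable if $u$ is. By (4) and (5), $(1-\theta)H\ge(D+1)F-c_0$ with $c_0:=\log_2(1/\tau)$. Waiting blocks have price $1$. The prices of the first $n$ blocks therefore sum to at least
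$$S_{n-H-F}(\varrho)+H-DF\ \ge\ S_{n-H-F}(\varrho)+\theta H+F-c_0\ \ge\ S_n(\varrho)-c_0.$$
The last term of (1) equals $\lambda_-$ plus $\Delta$ times the mean price of these blocks, up to $O(1/K)$. Together with (6), this proves (a).

*Proof of (b).* Apply $n_0$ waiting blocks and then the codes of the instructions of $\varrho$. Insert one more waiting block after the $j$-th instruction whenever $j$ is a square. No block is faulty, so $\|z\|\le(2s+2)\tau2^{-H}$ after $H$ waiting blocks. The value $H=n_0+j$ lasts for at most $2j+2$ blocks.

Hence, for $n_0$ large and independent of $\varrho$, the input is feasible, and its total rotated cost is at most
$$\tilde V_{\rm f}(x_0)+m(2s+2)^2\sum_{j\ge0}(2j+2)4^{-n_0-j}\le\tilde V_\infty(x_0)+\eta.$$
The prices of the first $n$ blocks sum to at most $S_n(\varrho)+n_0+\sqrt n$. Now (1) gives (b). ∎

Every feasible finite input can be continued with $u_{\rm f}$. Proposition 12 therefore implies
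$$V_K^{\rm ces}(x_0)=V^{\rm low}(x_0)+\Delta\min_\varrho\frac{S_n(\varrho)}n+o(1),\tag{7}$$
$$V_\infty^{\rm uc}(x_0)=V^{\rm low}(x_0)+\Delta\inf_\varrho\limsup_{n\to\infty}\frac{S_n(\varrho)}n.\tag{8}$$
Formula (8) also holds for $V_\infty^{\rm alg}$, with the infimum taken over computable runs.

### C. Realization theorem

**Theorem 13 (Realization).** Let the orbit have rational stage costs and $\Delta>0$, and let $0<a_1\le a_2\le a_3\le a_4<1$ be rational. Then there are a switched extension and a rational state $x_0$ such that
$$\begin{aligned}\underline V(x_0)&=V^{\rm low}(x_0)+a_1\Delta,&\qquad\overline V(x_0)&=V^{\rm low}(x_0)+a_2\Delta,\\ V_\infty^{\rm uc}(x_0)&=V^{\rm low}(x_0)+a_3\Delta,&V_\infty^{\rm alg}(x_0)&=V^{\rm low}(x_0)+a_4\Delta.\end{aligned}$$

*Proof.* Lemma 17 in the Appendix provides a deterministic *routine* that turns the queue $0^j\#$ into $0^{2^j-1}\#$, where $\#$ is a marker letter. It uses between $2^j$ and $3\cdot2^j$ instructions. We build a machine with idle price $a_4$. Its first instruction has price $a_4$ and either idles or enters one of three branches.

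- *Branch A* starts from $00\#$ and repeats the routine forever. The instructions of successive repetitions have price $a_1$ and $a_4$ in alternation.
- *Branch B* applies $(q,0,00,q)$ any number of times and may then apply $(q,0,0\#,q')$, all at price $a_4$. This produces $0^j\#$ with $j$ instructions. It then performs the routine once at price $a_2$ and idles.
- *Branch C* is the machine from Lemma 18(b) in the Appendix, with price $a_3$. It has runs that never idle, but none of them is computable.

In Branch A, the duration of a repetition divided by the duration of all earlier ones tends to infinity. The mean price $\bar a_n$ of its non-idling run thus has lower limit $a_1$ and upper limit $a_4$, and idling cannot reduce it. In Branch B, no price is below $a_2$, and the choice $j=\lceil\log_2n\rceil$ shows that the smallest mean price tends to $a_2$. In Branch C, it tends to $a_3\ge a_2$. Hence
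$$\min_\varrho S_n(\varrho)/n=\min\{\bar a_n,a_2\}+o(1),$$
and (7) gives the first two equalities.

Every run that idles or belongs to Branch A or B has $\limsup S_n/n=a_4$, and the run that idles at once is computable. The remaining runs are the non-idling runs of Branch C, which satisfy $S_n/n\to a_3$. Now (8) gives the other two equalities. ∎

Theorems 7 and 13 yield a dichotomy for orbits with rational costs. The CVI converges everywhere, for all systems that have this orbit graph and these costs and satisfy Assumptions 1, 3 and 4, if and only if $\Delta=0$.

The dimension in Theorem 13 is large, but divergence already occurs for $d=2$.

**Example 2.** Take the orbit of Example 1 with
$$A_{(0,0)}=\frac1{10}\begin{pmatrix}3&-4\\4&3\end{pmatrix},\qquad A_{(0,1)}=A_{(1,0)}=\begin{pmatrix}10&0\\0&0\end{pmatrix}.$$
For $u_{\rm f}=0$, equation (3) gives $P_0=\frac43I$. The first matrix is one half of a rotation by the angle $\psi=\arccos\frac35$, which is an irrational multiple of $\pi$. The upper left entry of its $n$-th power has modulus at least $10^{-n}$, because $\operatorname{Re}(3+4\mathrm i)^n$ is odd. Let $x=(0,z)$, where $0<\|z\|\le\frac14$ and $z$ has polar angle $\phi$.

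Suppose the trajectory first leaves $v=0$ at time $n<K$ and spends $\nu$ of its first $K$ steps on the cycle of length two. Then $1\ge\|z_K\|\ge\|z\|\,|\cos(\phi+n\psi)|\,10^{2\nu-K}$. Consider two conditions.

1. For infinitely many $K$, we have $|\cos(\phi+n\psi)|>K^{-2}$ for all $n<K$. For these $K$, $\nu\le K/2+O(\log K)$, and (1) gives $\overline V(x)\ge-\frac14$.
2. For infinitely many $n$, we have $|\cos(\phi+n\psi)|<10^{-2n^2}$. Staying at $v=0$ for $n$ steps and then cycling until $K=n^2$ gives $\underline V(x)\le\frac43\|z\|^2-\frac12\le-\frac5{12}$.

Each condition defines a countable intersection of open dense sets of angles. For the first, this holds because the angles excluded for a given $K$ have measure $O(1/K)$. For the second, it holds because the multiples of $\psi$ are dense modulo $\pi$. Hence the CVI diverges for a residual set of directions.

## V. Consequences for EMPC

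### A. Non-averaged performance

For minimal orbits, the closed-loop cost of EMPC approaches $V_\infty^{\rm uc}$ as the horizon grows [1, Theorem 20]. For orbits with $\Delta>0$, no implementable modification of the scheme restores this guarantee under the remaining assumptions.

**Corollary 14 (No near-optimal algorithm).** Let the orbit have rational stage costs and $\Delta>0$. For each $\varepsilon>0$, there are a switched extension and a rational state $x_0$ such that $V_K^{\rm ces}(x_0)\to V_\infty^{\rm uc}(x_0)$, but every computable $u\in\mathbb U^\infty(x_0)$ satisfies
$$J_\infty^{\rm ces}(x_0,u)\ge V_\infty^{\rm uc}(x_0)+\Delta-\varepsilon.$$

*Proof.* In Theorem 13, take $a_1=a_2=a_3$ close to $0$ and $a_4$ close to $1$. ∎

By Theorem 7 and Lemma 9, the constant $\Delta$ cannot be increased. Every deterministic program that computes its input from past states generates a computable input sequence from $x_0$. The corollary thus covers modified costs, growing horizons and controllers with memory. It holds even though each $V_K^{\rm ces}(x_0)$ can be found exactly by enumeration.

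Randomization does not help either. By the proof of Proposition 12(a), any input with cost below $V_\infty^{\rm alg}(x_0)$ computes a non-idling run of Branch C. The bits of such a run separate two recursively inseparable, recursively enumerable sets (see the proof of Lemma 18). The coin-toss sequences from which such a separating set can be computed have probability zero [15].

### B. Cesàro cost as terminal cost

Examples 1 and 2 show that the limit assumed in [1, Proposition 21] can fail to exist arbitrarily close to the orbit. In general, its existence cannot be checked either.

**Theorem 15 (Undecidability).** Fix an orbit with rational stage costs and $\Delta>0$. Consider instances consisting of a switched extension and a rational state $x\in\mathbb X$.

(a) It is undecidable whether $V_K^{\rm ces}(x)$ converges.

(b) An algorithm can approximate $V_\infty^{\rm uc}(x)$ within any fixed error larger than $\Delta/2$. No algorithm achieves a fixed error smaller than $\Delta/2$, even on the instances with $V_K^{\rm ces}(x)\to V_\infty^{\rm uc}(x)$.

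*Proof.* We reduce from the halting problem, using Lemma 18(a) and Proposition 12.

(a) Simulate a given deterministic Turing machine at price $\frac23$, which is also the idle price. If it halts, overwrite the queue by $0^j\#$ with $j\ge2$ and continue as in Branch A, with prices $\frac13$ and $\frac23$. By (7), the CVI converges at $x_0$ if and only if the Turing machine does not halt.

(b) Simulate the Turing machine at a rational price $a\in(0,\frac12)$, with idle price $1-a$. By (7) and (8), the CVI converges to $V_\infty^{\rm uc}(x_0)$. This value is $V^{\rm low}(x_0)+(1-a)\Delta$ if the machine halts and $V^{\rm low}(x_0)+a\Delta$ otherwise. The rational number $V^{\rm low}(x_0)$ is known from the construction. An error below $(\frac12-a)\Delta$ would therefore decide halting, and $a$ can be arbitrarily small.

Conversely, compute $\min_{u\in\mathbb U^N(x)}\sum_{k<N}\|z_k\|^2$ by enumeration. This minimum is at most $\tilde V_\infty(x)\le1$, so a minimizer has $\|z_k\|^2\le1/N$ for some $k<N$. Switching to $u_{\rm f}$ at that time shows that the minimum is within $\max_v\|P_v\|/N$ of $\tilde V_\infty(x)$. Hence the midpoint of the interval (2) can be computed to any accuracy. ∎

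For a fixed input, a convergent Cesàro cost equals the limit of the exponentially discounted costs. This consistency can be lost after optimization. Let $V^\gamma(x):=\inf_{u\in\mathbb U^\infty(x)}\sum_k\gamma^k\ell(x_k,u_k)$ for $0<\gamma<1$.

**Proposition 16 (Dependence on the discount).** Every orbit with rational stage costs and $\Delta>0$ has a switched extension with a rational state $x_0$ at which
$$\lim_{K\to\infty}V_K^{\rm ces}=V^{\rm low}+\tfrac12\Delta,\qquad\lim_{\gamma\uparrow1}V^\gamma=V^{\rm low}+\tfrac7{12}\Delta,\qquad V_\infty^{\rm uc}=V^{\rm low}+\tfrac23\Delta.$$

*Proof.* We simulate the example of [8]. Keep only Branch B, with $a_2=\frac13$ and $a_4=\frac23$, and replace the routine by one pass that copies the queue. A run can then choose $t\ge2$ and pay $\frac23$ for $t$ instructions, $\frac13$ for the next $t$, and $\frac23$ afterwards. Idling earlier or never leaving the loop is not cheaper. At most half of the first $n$ prices are low, and this fraction is attained asymptotically. So (7) and (8) give the first and the last value.

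For the second value, we use
$$\sum_{k\ge0}\gamma^k\ell(x_k,u_k)=(1-\gamma)^2\sum_{K\ge1}K\gamma^{K-1}J_K^{\rm ces}(x_0,u).$$
The weights on the right sum to one, and each tends to zero as $\gamma\uparrow1$. Let $p_0,p_1,\dots$ list the prices of a run, each repeated $m$ times. Then $S_n/n=\frac1K\sum_{k<K}p_k+O(1/K)$, uniformly in the run. Proposition 12 therefore gives
$$V^\gamma(x_0)=V^{\rm low}(x_0)+\Delta\inf_\varrho\,(1-\gamma)\sum_k\gamma^kp_k+o(1).$$
The infimum equals $\frac23-\frac13\max_{t\ge2}(\gamma^{mt}-\gamma^{2mt})$, which tends to $\frac23-\frac1{12}=\frac7{12}$. ∎

## VI. Conclusion

Strict dissipativity and terminal conditions confine the optimal Cesàro costs to an interval of length $\Delta$. For orbits with rational costs and $\Delta>0$, every ordered rational configuration inside this interval occurs in a switched linear-quadratic system, including a gap of almost $\Delta$ between the optimum and all algorithms. A Cesàro theory for non-minimal orbits therefore needs an additional hypothesis. Both $\Delta=0$ and exact reachability ensure that the CVI converges to the infinite-horizon optimum. Our switched counterexamples use special initial states, and we do not know whether the CVI converges at Lebesgue-almost every state of a switched extension.

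## References

[1] J. Mair, L. Schwenkel, M. A. Müller, and F. Allgöwer, "On stability and non-averaged performance of economic MPC with terminal conditions for optimal periodic operation," arXiv:2604.12840, 2026.

[2] J. Mair, L. Schwenkel, M. A. Müller, and F. Allgöwer, "The Cesàro value iteration: Extended version," arXiv:2504.04889, 2025.

[3] R. Amrit, J. B. Rawlings, and D. Angeli, "Economic optimization using model predictive control with a terminal cost," *Annu. Rev. Control*, vol. 35, 2011.

[4] L. Grüne and A. Panin, "On non-averaged performance of economic MPC with terminal conditions," in *Proc. IEEE Conf. Decision and Control*, 2015.

[5] L. Schwenkel, A. Hadorn, M. A. Müller, and F. Allgöwer, "Linearly discounted economic MPC without terminal conditions for periodic optimal operation," *Automatica*, vol. 159, 2024.

[6] E. V. Denardo and B. L. Miller, "An optimality condition for discrete dynamic programming with no discounting," *Ann. Math. Statist.*, vol. 39, 1968.

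[7] A. Davini, A. Fathi, R. Iturriaga, and M. Zavidovique, "Convergence of the solutions of the discounted equation: the discrete case," *Math. Z.*, vol. 284, 2016.

[8] E. Lehrer and S. Sorin, "A uniform Tauberian theorem in dynamic programming," *Math. Oper. Res.*, vol. 17, 1992.

[9] D. Monderer and S. Sorin, "Asymptotic properties in dynamic programming," *Int. J. Game Theory*, vol. 22, 1993.

[10] I. Shvartsman, "Lack of equality between Abel and Cesaro limits in discrete optimal control and the implied duality gap," arXiv:2010.14676, 2020.

[11] P. Cannarsa, S. Gaubert, C. Mendico, and M. Quincampoix, "Analysis of the vanishing discount limit for optimal control problems in continuous and discrete time," arXiv:2306.07234, 2023.

[12] B. Ziliotto, "Convergence of the solutions of the discounted Hamilton–Jacobi equation: a counterexample," *J. Math. Pures Appl.*, vol. 128, 2019.

[13] M. S. Paterson, "Unsolvability in 3×3 matrices," *Stud. Appl. Math.*, vol. 49, 1970.

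[14] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," *SIAM J. Control Optim.*, vol. 55, 2017.

[15] C. G. Jockusch and R. I. Soare, "$\Pi^0_1$ classes and degrees of theories," *Trans. Amer. Math. Soc.*, vol. 173, 1972.

[16] J. C. Shepherdson and H. E. Sturgis, "Computability of recursive functions," *J. ACM*, vol. 10, 1963.

## Appendix

**Lemma 17 (Routine).** There is a deterministic finite set of queue instructions that, for every $j\ge1$, turns $0^j\#$ into $0^{2^j-1}\#$ in at least $2^j$ and at most $3\cdot2^j$ steps.

*Proof.* A pass processes the queue up to and including $\#$. It replaces each $1$ by $11$ and the first $0$ by $1$, and it copies all other letters. After $t$ passes, the queue is $1^{2^t-1}0^{j-t}\#$. The control state records whether a pass has copied a $0$. If it has not, one final pass replaces each $1$ by $0$. The number of steps is
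$$\sum_{t=0}^j(2^t+j-t)=2^{j+1}-1+\tfrac12j(j+1),$$
which lies in the stated range. ∎

The last lemma is classical. Part (a) is the usual simulation by a queue (cf. [16]), and part (b) is Kleene's construction. We include a proof because our instructions must append a non-empty word.

**Lemma 18 (Simulation of Turing machines).**

(a) From a possibly non-deterministic Turing machine, one can effectively construct a queue machine that simulates it on the empty input. The runs that never idle correspond to the infinite computations, and the computation can be read off from the run.

(b) There is a queue machine that has runs which never idle, none of which is computable.

*Proof.* (a) Assume a one-sided tape whose left end is never crossed. Write the tape as a cyclic word with end marker $\#$, and tag the scanned cell with the state of the Turing machine. The queue machine stores the most recently deleted letter in its control state. Each instruction appends the stored letter and stores the newly deleted one. Initially $\#$ is stored, and the first instruction writes two blank cells, of which the first is tagged.

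When it deletes the tagged letter, the queue machine selects a transition and rewrites the letter. It moves the tag to the letter being appended for a left move, or to the next letter to be deleted for a right move. When it deletes $\#$, it appends an additional blank, so the head always has a right neighbor. Every instruction appends a non-empty word, and every pass performs one step of the Turing machine. If no transition is available, only the idle instruction applies.

(b) Let $\varphi_0,\varphi_1,\dots$ be the partial functions computed by a standard enumeration of all programs. Consider a Turing machine that, at stage $n=0,1,\dots$, guesses a bit $\beta_n$ and then runs each program $j\le n$ on input $j$ for $n$ steps. It halts if some program $j$ returns $\beta_j$.

Its infinite computations correspond to the bit sequences with $\beta_j\ne\varphi_j(j)$ whenever $\varphi_j(j)$ is defined. These are the sequences that separate $\{j:\varphi_j(j)=0\}$ from $\{j:\varphi_j(j)=1\}$, so they exist. None is computable, since $\beta=\varphi_j$ would violate the condition at $j$. Applying (a) proves the claim. ∎
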